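# Tensor-based image fusion with overlapping inter-image variability: Recoverability and a polynomial-time algorithm for Gaussian cores

Claude

*Autonomous unpublished manuscript*

**Résumé** – Nous étudions la fusion d'images hyperspectrale et multispectrale lorsque les sous-espaces de Tucker de la scène et de sa variabilité se recouvrent. Pour des cœurs gaussiens et sous des hypothèses de rang explicites, nous caractérisons les cas où la scène est identifiable. Un algorithme polynomial atteint cette limite pour de grandes images, si les corangs spatiaux sont proportionnels à leur taille et si le rang stable des facteurs spectraux dépasse une constante.

**Abstract** – We study hyperspectral and multispectral image fusion when a scene and its variability are Tucker tensors whose subspaces overlap and together span both spatial modes. The cores are Gaussian, and the spectral factors keep full column rank after degradation. Under explicit rank assumptions, we characterize when the scene is recoverable. For generic factors that overlap in all three modes, the two spatial ranks may add up to the *sum* of the side lengths of the two images, and no further, with one boundary exception. The main result is a polynomial-time algorithm that attains this limit. It requires large images, spatial coranks proportional to the image size, and spectral factors whose stable rank exceeds a constant. The spatial factors need not be random or well conditioned: the cost is polynomial in the logarithm of their condition numbers, which may be up to doubly exponential. Inverse-polynomial noise in the multispectral image is tolerated.

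## 1 Introduction

A hyperspectral image (HI) has many bands and few pixels, while a multispectral image (MI) has the reverse. Coupled tensor models give conditions under which the two determine a high-resolution image (HRI) [3, 4]. Borsoi et al. [1, 2] allowed the scene to change between the acquisitions by adding a second Tucker tensor to the MI.

Let $M_i$ and $N_i$ be the side lengths of the MI and the HI, and let $r_i$ and $s_i$ be the ranks of the scene and of the change. The algebraic method CT-STAR of [1, 2] needs $r_i+s_i\le N_i$. Their guarantee for larger ranks concerns global minimizers of a nonconvex cost, and rests on the uniqueness of a block-term decomposition (BTD) of the MI. The results available for two large block terms [5–7] need independent subspaces in at least one mode. In a spatial mode, this means $r_i+s_i\le M_i$. Later guarantees under variability use terms of spectral rank one [8, 9].

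This leaves open the case of a detailed scene that undergoes a large change, so that the two subspaces intersect in every mode. The BTD is then not unique, and every spatial unfolding of both images may have full rank. We show that, for Gaussian cores, generic factors and sufficiently large spectral ranks, the limit of recoverability is
$$r_i+s_i\le M_i+N_i,\qquad i\in\{1,2\},$$
apart from one boundary case (Theorem 1). Our main result, Theorem 2, reaches this limit in polynomial time with a number of bands independent of the image size. It assumes large images, proportional spatial coranks and spectral factors of large enough stable rank. It also computes the subspaces of a two-term BTD whose terms share a constant fraction of each spatial mode. We know of no earlier polynomial-time guarantee for either problem.

The algorithm searches for zero blocks that are common to all bands and hidden by unknown changes of basis. This is a bilinear analogue of key recovery for oil-and-vinegar signatures. Independent subspaces correspond to the balanced case, which linear algebra solves [10], and overlapping subspaces to the unbalanced case [11]. Our method uses positivity over the reals and says nothing about finite fields.

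Several ingredients come from earlier work:

- The first step is operator Sinkhorn scaling [12], analyzed for a single Gaussian term in [13]. Its damping is borrowed from unbalanced optimal transport [14].
- A spectral initialization followed by refinement is standard for planted graph problems [15].
- Lemma 1 adapts an estimate of Haagerup, Thorbjørnsen and Pisier [16, 17].
- Lemma 2 builds on the leave-one-out method [18].

The new elements are an annealed scaling iteration with exponent larger than one, and a uniform bound that lets all iterations reuse the same few bands.

**Notation:** Tensors are calligraphic, except for $\Psi$. We write $\times_k$ for mode products and $[\![\,\cdot\,]\!]$ for Tucker products. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\Pi_E^\perp$ projects onto $E^\perp$. We set $n=\max(M_1,M_2)$ and $\tau(X)=\operatorname{tr}(X)/n$, and $X^\circ$ is the traceless part of $X$. When $i$ is a spatial mode, $j=3-i$ is the other one.

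## 2 Tensor-based imaging model

Following [1], the HI $\mathcal Y_h\in\mathbb R^{N_1\times N_2\times L_h}$ and the MI $\mathcal Y_m\in\mathbb R^{M_1\times M_2\times L_m}$ are
$$\mathcal Y_h=\mathscr P\mathcal Z_h,\qquad \mathcal Y_m=(\mathcal Z_h+\Psi)\times_3P_3+\mathcal E_m. \tag{1}$$
Here $\mathscr P\mathcal Z=\mathcal Z\times_1P_1\times_2P_2$, the matrices $P_k$ are known and have full row rank, and $\mathcal E_m$ is noise. We take the HI to be noiseless; it enters only the last, linear step of the algorithm. The HRI and the variability are
$$\mathcal Z_h=[\![\mathcal G_Z;B_{Z,1},B_{Z,2},B_{Z,3}]\!],\qquad \Psi=[\![\mathcal G_\Psi;B_{\Psi,1},B_{\Psi,2},B_{\Psi,3}]\!], \tag{2}$$
with cores of sizes $r=(r_1,r_2,r_3)$ and $s=(s_1,s_2,s_3)$. The HRI is *recoverable* if every pair $(\mathcal Z',\Psi')$ of multilinear ranks at most $r$ and $s$ that gives the same noiseless images has $\mathcal Z'=\mathcal Z_h$.

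For $i\in\{1,2\}$ and $\pi\in\{Z,\Psi\}$, put $F_i=[B_{Z,i}\ B_{\Psi,i}]$ and $S_\pi=P_3B_{\pi,3}$. The largest spatial rank and the smallest spatial corank are
$$\rho=\max_{i\le2}\max(r_i,s_i),\qquad \mu=\min_{i\le2}\min(M_i-r_i,M_i-s_i).$$
Two assumptions hold throughout.

- **(A1)** The factor matrices are deterministic. The matrices $B_{\pi,1},B_{\pi,2},S_\pi$ have full column rank, and $F_1,F_2$ have full row rank. Moreover, $L_m\le\mu$ and $\operatorname{rank}(P_1B_{Z,1})\operatorname{rank}(P_2B_{Z,2})\ge r_3$.
- **(A2)** The entries of the two cores are independent standard Gaussian variables.

Let $U_1,U_2,U_3$ be the ranges of $B_{Z,1},B_{Z,2},S_Z$. Define $V_k$ likewise for $\Psi$, and put $W_k=U_k\cap V_k$. Write $\mathbb U=U_1\otimes U_2\otimes U_3$, and similarly $\mathbb V$ and $\mathbb W=\mathbb U\cap\mathbb V$. The noiseless MI is the sum of
$$\mathcal X=\mathcal Z_h\times_3P_3\in\mathbb U\quad\text{and}\quad \mathcal X_\Psi=\Psi\times_3P_3\in\mathbb V.$$
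Any element of $\mathbb W$ can be moved from one term to the other without changing the MI.

## 3 Proposed algorithm

### 3.1 Recoverability limit

We first determine what any algorithm could achieve.

**Theorem 1.** *Suppose that (A1) and (A2) hold and that $\min(r_3,s_3)>4\rho/\mu$. Almost surely, the HRI is recoverable if and only if both of the following hold:*

- **(C1)** *$\mathscr P$ is injective on $\mathbb W$;*
- **(C2)** *$r\ne s$, or $\mathscr P(\mathbb U+\mathbb V)\ne\mathscr P\mathbb W$.*

Condition (C2) prevents an exchange of the scene and the variability.

Consider generic factors with $r_i+s_i>M_i$ for $i\le2$ and $r_3+s_3>L_m$. Then $W_3\neq0$, and $W_i$ is a generic subspace of dimension $r_i+s_i-M_i$. Hence (C1) is equivalent to
$$\boxed{\,r_i+s_i\le M_i+N_i,\qquad i\in\{1,2\}.\,} \tag{3}$$
Under (3), condition (C2) fails only when $r=s$, $r_3=L_m$, and both inequalities are equalities.

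For example, take $M_i=120$, $N_i=30$ and $L_m=10$. A generic scene of rank $(75,75,9)$ is recoverable under variability of rank $(75,75,8)$. The spatial ranks add up to 150, whereas CT-STAR allows 30.

### 3.2 Annealed scaling solution

Let $Y_\ell$ be the bands of the MI, and define
$$\Phi_1(X)=\sum_\ell Y_\ell XY_\ell^\top,\qquad \Phi_2(X)=\sum_\ell Y_\ell^\top XY_\ell .$$
Without noise, a symmetric $X$ supported on $V_2^\perp$ is mapped by $\Phi_1$ to a matrix supported on $U_1$. Algorithm 1 approaches such matrices by penalizing the remaining directions more and more strongly.

Once the subspaces are estimated, it minimizes the quadratic function
$$f(\mathcal X')=\|\Pi^\perp_{\widehat{\mathbb U}}\mathcal X'\|_F^2+\|\Pi^\perp_{\widehat{\mathbb V}}(\mathcal Y_m-\mathcal X')\|_F^2+\|\mathscr P\mathcal X'-\mathcal Y_h\times_3P_3\|_F^2. \tag{4}$$

**Algorithm 1: Annealed scaling**

*Input:* the images, the $P_k$, the rank $r$, a precision parameter $\Lambda$, and constants $q,C_*$.
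*Output:* the estimate $\widehat{\mathcal Z}_h$.

1. **Balance.** Set $p=1-1/\Lambda$ and $R_2=I$. Repeat $\lceil3\Lambda\log(n\Lambda)\rceil$ times: $R_1\leftarrow\Phi_1(R_2^{-p})$, then $R_2\leftarrow\Phi_2(R_1^{-p})$. Let $\widetilde\Phi_i$ be the maps associated with the bands $R_1^{-1/2}Y_\ell R_2^{-1/2}$.
2. **Split.** Compute a leading singular pair $(T_1,T_2)$ of the map $X\mapsto\widetilde\Phi_1(X)^\circ$ on traceless symmetric matrices, with $\|T_i\|_F=\sqrt n$.
3. **Anneal.** For each sign, set $(\Theta_1,\Theta_2)=\pm(T_1,-T_2)$, $H_i=\Theta_i-\lambda_{\min}(\Theta_i)I$ and $t=1$. While $t>e^{-C_*\Lambda}$, update both modes simultaneously:
$$X_i=(tI+H_i)^{-q},\qquad H_j\leftarrow\widetilde\Phi_j(X_i)/\tau(X_i),\qquad t\leftarrow t/2 .$$
Let $\mathcal S_i^\pm$ be the image under $R_i^{1/2}$ of the span of the eigenvectors of $H_i$ with eigenvalues above $\sqrt t$.
4. **Assemble.** Set $(\widehat U_1,\widehat U_2)=(\mathcal S_1^+,\mathcal S_2^-)$ and $(\widehat V_1,\widehat V_2)=(\mathcal S_1^-,\mathcal S_2^+)$. Let $\widehat U_3$ be spanned by the mode-3 singular vectors of $\mathcal Y_m\times_1\Pi^\perp_{\widehat V_1}$ with singular values above $e^{-2\Lambda}$. Define $\widehat V_3$ likewise from $\widehat U_1$.
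5. **Fuse.** There are two ways to label these triples as $\widehat U$ and $\widehat V$. Among those with $\dim\widehat U_k=r_k$ for all $k$, keep the one with the smaller minimum of (4), attained at $\widehat{\mathcal X}$. Return $\widehat{\mathcal Z}_h=\widehat{\mathcal X}\times_3B(P_3B)^\dagger$, where $B$ is a basis of the mode-3 space of $\mathcal Y_h$.

We count real arithmetic operations and treat eigenvalue and singular value decompositions as primitives. The cost is then polynomial in the size of the images and in $\Lambda$.

Moving a scalar into $B_{\pi,1}$, we normalize $\|S_\pi\|_F^2=1/n$. We call $\Lambda$ *admissible* if $\log n\le\Lambda\le\exp(n^{1/3})$ and the squared singular values of $B_{\pi,i}$, $F_i$ (for $i\le 2$) and $S_\pi$ lie in $[e^{-\Lambda},e^\Lambda]$.

Three numbers, all independent of $\Lambda$, describe the conditioning of step 5:

- $\zeta=1+\|\mathcal X\|_F+\|\mathcal X_\Psi\|_F$.
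- $\sigma$ is the least singular value of $\mathcal X'\mapsto(\Pi_{\mathbb U}^\perp\mathcal X',\Pi_{\mathbb V}^\perp\mathcal X',\mathscr P\mathcal X')$, capped at one.
- $\sigma'=1$ if $r\ne s$. Otherwise, $\sigma'$ is the noiseless minimum of $\sqrt f$ for $(\widehat{\mathbb U},\widehat{\mathbb V})=(\mathbb V,\mathbb U)$, capped at one.

**Theorem 2.** *For every $\gamma\in(0,1/2]$ there are constants $L_0,n_0,q,C_*,C$, depending only on $\gamma$, with the following property. Suppose that (A1) and (A2) hold, that $\Lambda$ is admissible, and that*
$$n\ge n_0,\qquad \mu\ge\gamma n,\qquad \|S_\pi\|_F^2\ge L_0\|S_\pi\|^2\quad\text{for }\pi\in\{Z,\Psi\}. \tag{5}$$
*With probability at least $1-e^{-n}$, the following hold for every noise tensor with $\|\mathcal E_m\|_F\le e^{-C\Lambda}$.*

*(a) Steps 1–4 return $(U_1,U_2,U_3)$ and $(V_1,V_2,V_3)$, possibly exchanged. Each of the six orthogonal projectors has error at most $e^{-\Lambda}$ in operator norm.*

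*(b) If the HRI is recoverable, then $\sigma,\sigma'>0$. If in addition $e^{-\Lambda}\le\sigma\sigma'/(20\zeta)$, then*
$$\|\widehat{\mathcal Z}_h-\mathcal Z_h\|_F\le \frac{6\zeta}{\sigma}\,\|B_{Z,3}S_Z^\dagger\|\,e^{-\Lambda}.$$

Thus, under these assumptions, every recoverable HRI can be recovered efficiently. The boundary (3) lies within the range covered. For square images with $N\le M/2$, the spatial ranks $(M+N)/2$ are allowed by $\gamma=1/4$.

## 4 Proofs

### 4.1 Proof of Theorem 1

There is no noise in this subsection. Put $L=\min(r_3,s_3)$, and note that $M_i\le2\rho$ and $\mu\le\rho$.

Since Gaussian matrices have full rank, the following hold almost surely. The mode-3 spaces of $\mathcal Y_m\times_1\Pi^\perp_{V_1}$, $\mathcal Y_m\times_1\Pi^\perp_{U_1}$ and $\mathcal Y_h$ are $U_3$, $V_3$ and $\operatorname{range}B_{Z,3}$. Also, $\mathcal Y_m$ has spatial ranks $M_1,M_2$. Indeed, suppose that $x^\top Y_\ell=0$ for all $\ell$. Restricting to $V_2^\perp$ shows that $x^\top B_{Z,1}$ annihilates a Gaussian matrix with at least $\mu r_3\ge r_1$ columns. Thus $x\perp U_1$, and likewise $x\perp V_1$, so $x=0$. Mode 2 is symmetric.

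Call subspaces $(E_1,E_2)$ a *null pair* if $x^\top Y_\ell y=0$ for all $x\in E_1$, $y\in E_2$ and all $\ell$. The *true pairs* are $(U_1^\perp,V_2^\perp)$ and $(V_1^\perp,U_2^\perp)$. Denote them, in either order, by $(T_1,T_2)$ and $(T_1',T_2')$.

Consider pairs whose dimensions $e_i$ satisfy $e_i\ge\mu$ and $M_i-e_i\le\rho$. Put
$$t_i=\dim T_i,\qquad \alpha_i=\dim(E_i\cap T_i),\qquad \alpha_i'=\dim(E_i\cap T_i').$$
Let $u_i,v_i$ be the dimensions of the projections of $U_i,V_i$ onto $E_i$. These projections span $E_i$. For a fixed pair, being null therefore imposes
$$r_3u_1u_2+s_3v_1v_2-\dim W_3\prod_i(u_i+v_i-e_i)\ \ge\ L(e_1e_2-\alpha_1\alpha_2-\alpha_1'\alpha_2')$$
independent linear equations on the cores. The pairs with given $e_i,\alpha_i,\alpha_i'$ form a semialgebraic set. If its dimension is smaller than the number of equations, the cores admitting such a null pair form a null set. So, almost surely, every null pair under consideration satisfies
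$$L(e_1e_2-\alpha_1\alpha_2-\alpha_1'\alpha_2')\le\min\Big\{\rho(e_1+e_2),\ \sum_i\big[\alpha_i(t_i-\alpha_i)+(e_i-\alpha_i)(M_i-e_i)\big]\Big\}. \tag{6}$$

The first bound is less than $Le_1e_2/2$, so $\alpha_1\alpha_2+\alpha_1'\alpha_2'>e_1e_2/2$. Since $\alpha_i+\alpha_i'\le e_i$, we can order the true pairs so that $\alpha_i>e_i/2$ for both $i$. We then say that the null pair is *attached* to $(T_1,T_2)$. In this case $L\alpha_i>2\rho$.

Put $x_i=e_i-\alpha_i\ge\alpha_i'$ and $d_i=e_i-t_i\le x_i$. The left side of (6) is at least $L(x_1\alpha_2+x_2\alpha_1)$, so the second bound gives
$$\sum_i\big[x_i(L\alpha_j-M_i+x_i)+\alpha_id_i\big]\le0 .$$
If $d_1,d_2\ge0$, this forces $E_i=T_i$. If $d_1>0>d_2$, the first summand is at least $d_1(L\alpha_2-\rho)>d_1\alpha_2$ and the second is at least $\alpha_2d_2$, so $d_1+d_2<0$. The case $d_2>0>d_1$ is symmetric, and in the remaining cases $d_1+d_2<0$ trivially. Hence *the null pair equals the true pair to which it is attached, or has smaller total dimension.*

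Now take another solution, and put $\mathcal X'=\mathcal Z'\times_3P_3$. Enlarge the spatial spaces of $\mathcal X'$ and $\mathcal Y_m-\mathcal X'$ to subspaces $U_i',V_i'$ of dimensions $r_i,s_i$. They give two null pairs with the dimensions of the true pairs. These pairs intersect trivially in each mode, since $\mathcal Y_m$ has full spatial ranks. They cannot be attached to the same true pair, because one would equal it and thus intersect the other. Comparing total dimensions shows that they are the two true pairs.

The mode-3 spaces found above now leave two possibilities:
$$\mathcal X'-\mathcal X\in\mathbb W,\qquad\text{or}\qquad r=s\ \text{ and }\ \mathcal X'-\mathcal X_\Psi\in\mathbb W.$$
The HI also imposes $\mathscr P\mathcal X'=\mathscr P\mathcal X$. The second possibility thus requires $\mathscr P(\mathcal X-\mathcal X_\Psi)\in\mathscr P\mathbb W$. This has probability zero under (C2), since $\mathcal X-\mathcal X_\Psi$ is Gaussian with support $\mathbb U+\mathbb V$. Under (C1), the first possibility gives $\mathcal X'=\mathcal X$. The HI fixes the mode-3 space of $\mathcal Z'$, and $P_3$ is injective on it, so $\mathcal Z'=\mathcal Z_h$.

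Conversely, if (C1) fails, let $\mathcal X'$ be $\mathcal X$ plus a nonzero element of $\mathbb W\cap\ker\mathscr P$. If (C2) fails, then $U_3=V_3$, and we choose $\mathcal X'\in\mathcal X_\Psi+\mathbb W$ with $\mathscr P\mathcal X'=\mathscr P\mathcal X$. In both cases $\mathcal X'\ne\mathcal X$ almost surely. Then $\mathcal X'\times_3B_{Z,3}S_Z^\dagger$ and $(\mathcal Y_m-\mathcal X')\times_3B_{\Psi,3}S_\Psi^\dagger$ form a second solution. ∎

### 4.2 Reusing the same bands

We turn to Theorem 2. Put $\varepsilon=L_0^{-1/2}$, so that $\|S_\pi\|^2\le\varepsilon^2/n$. Let $G_\ell$ be the block-diagonal matrix formed by the $\ell$-th slices of $\mathcal G_Z\times_3S_Z$ and $\mathcal G_\Psi\times_3S_\Psi$, and let $G=(G_\ell)_\ell$. The noiseless bands are $F_1G_\ell F_2^\top$.

Let $\mathbb S_i$ be the space of symmetric matrices of order $r_i+s_i\le2n$. For $\xi\in\mathbb S_2$ with diagonal blocks $\xi_Z,\xi_\Psi$, define
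$$\Delta_1(\xi)=\sum_\ell G_\ell\xi G_\ell^\top-\operatorname{diag}\big(\tau(\xi_Z)I,\tau(\xi_\Psi)I\big).$$
This map has mean zero. Its adjoint $\Delta_2$ has the same form with $G_\ell^\top$ in place of $G_\ell$.

We use standard facts on nets, Gaussian matrices and singular vector perturbation [19]. For a standard Gaussian vector $g$, the Hanson–Wright inequality states that $|g^\top Mg-\operatorname{tr}M|\le c(\|M\|_F\sqrt u+\|M\|u)$ with probability at least $1-2e^{-u}$, where $c$ is absolute. For a unit vector $x$, the Gaussian vector $(G_\ell^\top x)_\ell$ has covariance of norm at most $\varepsilon^2/n$ and trace at most one. Hence, for fixed $\xi$ and $x$,
$$\mathbb P\big(|x^\top\Delta_j(\xi)x|>c_0\varepsilon\|\xi\|\big)\le2e^{-7n}, \tag{7}$$
where $c_0$ denotes a sufficiently large absolute constant.

**Lemma 1.** *For small $\varepsilon$, the event $\Omega$ defined by*
$$\Big\|\sum_\ell G_\ell G_\ell^\top\Big\|\le4,\qquad\Big\|\sum_\ell G_\ell^\top G_\ell\Big\|\le4,\qquad \|\Delta_j(\xi)\|_F\le c_0\varepsilon\|\xi\|_F\ \text{ for all }\xi,j$$
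*has probability at least $1-8e^{-2n}$.*

*Proof.* The first two bounds follow from (7) with $\xi=I$ and a $1/4$-net of the sphere, of size at most $9^{2n}$.

The map $\Delta_1$ acts separately on the four blocks of $\xi$. By rotation invariance, each action is distributed as a submatrix of
$$\sum_a\lambda_a\,g_a\otimes g_a'\qquad\text{or}\qquad\sum_a\lambda_a(g_a\otimes g_a-\mathbb E\,g_a\otimes g_a).$$
Here $g_a,g_a'$ are independent standard Gaussian $n\times n$ matrices. The $\lambda_a$ are the singular values of some $S_\pi^\top S_{\pi'}$, so $\|\lambda\|\le\varepsilon/n$.

We have $g\otimes g-g'\otimes g'=u\otimes v+v\otimes u$ with $u,v=(g\pm g')/\sqrt2$. By Jensen's inequality, the $L^k$ norm of the second sum is therefore at most twice that of the first.

Take $k=2n$ and put $m(a)=\mathbb E\operatorname{tr}(g_{a_1}g_{a_2}^\top\cdots g_{a_{k-1}}g_{a_k}^\top)$. Wick's formula gives $0\le m(a)\le m_k$, where $m_k=\mathbb E\operatorname{tr}|g|^k\le(c\sqrt n)^k$ for an absolute $c$. Thus
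$$\mathbb E\operatorname{tr}\Big|\sum_a\lambda_ag_a\otimes g_a'\Big|^k=\sum_{a_1,\dots,a_k}\lambda_{a_1}\cdots\lambda_{a_k}m(a)^2\le m_k^2\|\lambda\|^k\le(c^2\varepsilon)^k.$$
Markov's inequality completes the proof. ∎

The algorithm needs $\Delta_j(\xi)$ to be small in *operator* norm, for matrices $\xi$ computed from the same data. Lemma 1 does not give this. We obtain it for every matrix produced by a suitable recursion.

Fix $A\ge2$. A *rule* in mode $i$ is a map $h(K,K')\in\mathbb S_i$, defined for $K,K'\in\mathbb S_i$ of operator norm at most $1/A$, such that
$$\|h\|\le A,\qquad\|h(K,K')-h(\bar K,\bar K')\|_F\le A\max\big(\|K-\bar K\|_F,\|K'-\bar K'\|_F\big).$$
A deterministic family $\mathcal H$ of rules is *small* if it has a subfamily $\mathcal H_0$ of at most $e^{\sqrt n}$ rules such that each rule is within uniform Frobenius distance one of a rule of $\mathcal H_0$ in the same mode.

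*Reachable* matrices are defined recursively. The zero matrices are reachable. If $K,K'$ are reachable and lie in the domain of some $h\in\mathcal H$ in mode $i$, then
$$\Delta_j(h(K,K'))+E$$
is reachable for every symmetric $E$ with $\|E\|_F\le\varepsilon$. The choices of $h$ and $E$ may depend on the data, and the number of steps is unlimited.

**Lemma 2.** *Let $\mathcal H$ be small. Suppose that $\varepsilon$ is small in terms of $A$, and $n$ is large in terms of both. With probability at least $1-9e^{-2n}$, the event $\Omega$ holds and every reachable matrix has operator norm at most $\delta=c_1A^2\varepsilon$, where $c_1\ge1$ is absolute.*

*Proof.* Assume $c_0A\varepsilon\le1/16$ and $\delta\le1/A$. Let $\operatorname{clip}$ be the Frobenius projection onto the convex set $\{\|K\|\le1/A\}$. Define finite families of functions of $G$, with matching modes understood, by $\mathcal K_0=\{0\}$ and
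$$\mathcal T_k=\{h(K,K'):h\in\mathcal H_0,\ K,K'\in\mathcal K_k\},\qquad\mathcal K_{k+1}=\{0\}\cup\{\operatorname{clip}\Delta_j(\xi):\xi\in\mathcal T_k\}.$$
Let $k_*$ be the least integer with $16^{-k_*}\sqrt{2n}\le\varepsilon$. Then $\log|\mathcal T_{k_*}|=O(2^{k_*}\sqrt n)=o(n)$.

On $\Omega$, the map $G\mapsto\Delta_j(\xi)$ is $4\|\xi\|$-Lipschitz in Frobenius norms, for fixed $\xi$. Since $4A+8c_0\varepsilon A^2\le8A$, induction shows that the members of $\mathcal K_k$ are $8A$-Lipschitz on $\Omega$, and those of $\mathcal T_k$ are $8A^2$-Lipschitz.

*Leaving one direction out.* Fix $\xi\in\mathcal T_{k_*}$, say in mode 2. Kirszbraun's theorem extends $\xi$ from $\Omega$ to all $G$ with the same Lipschitz constant. Composing with a projection preserves $\|\xi\|\le A$.

Fix a unit vector $x=(x_Z,x_\Psi)$. Let $\Pi$ project onto the span of $(x_Z,0)$ and $(0,x_\Psi)$, and put $G^x=((I-\Pi)G_\ell)_\ell$. This tuple is independent of $(G_\ell^\top x)_\ell$, so (7) applies conditionally to $\xi(G^x)$. On $\Omega$ we have $\|G-G^x\|_F^2\le8$, and hence
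$$\big|x^\top\Delta_1\big(\xi(G)-\xi(G^x)\big)x\big|=\big|\langle\xi(G)-\xi(G^x),\Delta_2(xx^\top)\rangle\big|\le24A^2c_0\varepsilon .$$
Take a union bound over $\mathcal T_{k_*}$ and a $1/4$-net. Outside an event of probability $e^{-2n}$, we obtain on $\Omega$
$$\|\Delta_j(\xi(G))\|\le50c_0A^2\varepsilon\qquad\text{for all }\xi\in\mathcal T_{k_*}. \tag{8}$$

*Forgetting the past.* Put $\eta_k=2(c_0+1)\varepsilon+16^{-k}\sqrt{2n}$. We claim that each reachable matrix has norm at most $\delta$ and lies within Frobenius distance $\eta_k$ of $\mathcal K_k$, for every $k$. This holds for zero.

Suppose that it holds for $K,K'$, and let $K^+=\Delta_j(h(K,K'))+E$. For each $k$, some $\xi\in\mathcal T_k$ satisfies $\|h(K,K')-\xi\|_F\le1+A\eta_k$. Therefore
$$\|K^+-\Delta_j(\xi)\|_F\le\varepsilon+c_0\varepsilon(1+A\eta_k)\le\eta_{k+1}.$$
With $k=k_*$, (8) gives $\|K^+\|\le\delta$ for a suitable $c_1$. Clipping then fixes $K^+$ and does not increase distances, so $K^+$ is within $\eta_{k+1}$ of $\mathcal K_{k+1}$. Finally, $\|K^+\|_F\le\eta_0$. This completes the induction. ∎

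### 4.3 Balancing

We use the family of rules (11), (14) and (17) below. Section 4.6 checks that it is small, with $A$ depending only on $\gamma$. We choose $\varepsilon$ after $A$, so $\delta$ can be as small as needed, and we choose $n_0$ last. We work on the event of Lemma 2. Constants in $O(\cdot)$ depend on $\gamma$ but not on the choice of $\varepsilon$. A matrix written $O(\delta)$ is bounded in operator norm.

For a positive pair $w=(w_Z,w_\Psi)$, let $F_i[w]=[\sqrt{w_Z}B_{Z,i}\ \ \sqrt{w_\Psi}B_{\Psi,i}]$. The same notation applies to other matrices with two column blocks, and operations on pairs are componentwise. Put $\omega_\pi(X)=\tau(B_{\pi,i}^\top XB_{\pi,i})$. For any positive pair $v$,
$$\Phi_j(X)=\sum_\pi\omega_\pi(X)B_{\pi,j}B_{\pi,j}^\top+F_j[1/v]\Big(\Delta_j\big(F_i[v]^\top XF_i[v]\big)+E\Big)F_j[1/v]^\top . \tag{9}$$
Without noise, $E=0$. The noise can be written in this form because $F_j$ has full row rank. In every use of (9), $\|X\|$, $v$ and $1/v$ are at most $e^{O(\Lambda)}$. A large enough $C$ in Theorem 2 thus ensures $\|E\|_F\le1/n$.

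Let $\bar R(w)=F_i[w]F_i[w]^\top$. The matrix $w_Z\bar R(w)^{-1}B_{Z,i}B_{Z,i}^\top$ has spectrum in $[0,1]$. Its eigenvalues $0$ and $1$ each have multiplicity at least $\gamma n$. Consequently,
$$w\,\omega(\bar R(w)^{-1})\in[\gamma,1]^2. \tag{10}$$

We use the Thompson metric $d(X,X')=\|\log(X^{-1/2}X'X^{-1/2})\|$. Inversion is an isometry, and linear maps preserving positive definiteness are nonexpansive. By operator monotonicity, $X\mapsto X^p$ contracts by the factor $p$.

First run step 1 from the auxiliary point $R_2=F_2F_2^\top$. Put $C_0=2+\log(1/\gamma)$. We claim that every iterate has the form
$$R=F_i[w](I+K)F_i[w]^\top,\qquad|\log w|\le C_0\Lambda,\qquad K\text{ reachable}.$$
For any such $w$ and any $\|K\|\le1/2$, we have $d(R,F_iF_i^\top)\le C_0\Lambda+1$ and $\|\log R\|\le(C_0+2)\Lambda$. Hence
$$d\big(R^{-p},(F_iF_i^\top)^{-1}\big)\le p(C_0\Lambda+1)+1,\qquad d\big(R^{-p},\bar R(w)^{-1}\big)\le C_0+3.$$
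By (10), the pair $w^+=\omega(R^{-p})$ satisfies
$$|\log w^+|\le p(C_0\Lambda+1)+1+\log(1/\gamma)\le C_0\Lambda,\qquad ww^+\in[1/C_1,C_1]^2,$$
where $C_1=e^{2C_0+1}$. Apply (9) with $v=1/w^+$. The next iterate has the claimed form, with weight $w^+$ and $K^+=\Delta_j(h(K))+E$, where
$$h(K)=F_i[1/w^+]^\top\big(F_i[w](I+K)F_i[w]^\top\big)^{-p}F_i[1/w^+]. \tag{11}$$

The actual and auxiliary runs start at distance at most $\Lambda$, and each update contracts by $p$. Their final matrices are therefore within distance $n^{-3}$, and the difference can be absorbed in the last $E$. So the output of step 1 satisfies
$$R_i=F_i[w_i](I+K_i^*)F_i[w_i]^\top,\qquad K_i^*\text{ reachable},\qquad c:=1/(w_1w_2)\in[1/C_1,C_1]^2.$$

### 4.4 Splitting

A fixed change of basis in mode $i$ makes both matrices $B_{\pi,i}B_{\pi,i}^\top$ diagonal. Applied to the data and to $R_i$, it changes the balanced bands only by orthogonal factors. The iterations of steps 2 and 3 are equivariant under such factors, so we analyze them in this basis. Define
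$$O_i=\bar R(w_i)^{-1/2}F_i[w_i],\qquad D_i=O_i\operatorname{diag}(I,0)O_i^\top,\qquad J_i=(I+O_iK_i^*O_i^\top)^{-1/2}.$$
Then $O_iO_i^\top=I$, $D_i$ is diagonal, and $J_i=I+O(\delta)$. Up to further orthogonal factors, the noiseless balanced bands are $J_1O_1[c]G_\ell O_2^\top J_2$. With $X'=J_iXJ_i$, identity (9) becomes
$$\begin{aligned}J_j^{-1}\widetilde\Phi_j(X)J_j^{-1}={}&c_Z\tau(D_iX')D_j+c_\Psi\tau\big((I-D_i)X'\big)(I-D_j)\\&+O_j[c/v]\Big(\Delta_j\big(O_i[v]^\top X'O_i[v]\big)+E\Big)O_j[c/v]^\top.\end{aligned} \tag{12}$$

By Lemma 1, the map in step 2 is within $O(\delta)$, as an operator between Frobenius spaces, of the rank-one map
$$X\mapsto(c_Z+c_\Psi)\,\tau(D_2^\circ X)\,D_1^\circ .$$
The multiplicities of the eigenvalues $0$ and $1$ give $\gamma n/2\le\|D_i^\circ\|_F^2\le n$. Thus the leading singular value $\sigma_1$ is bounded below in terms of $\gamma$. Singular vector perturbation then gives
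$$\|\Theta_i-\theta_i\Gamma_i^\circ\|_F=O(\delta\sqrt n),\qquad\theta_i=\sqrt n/\|D_i^\circ\|_F\in[1,\sqrt{2/\gamma}\,].$$
Here $(\Gamma_1,\Gamma_2)=(D_1,I-D_2)$ for one sign, and $(I-D_1,D_2)$ for the other. Fix either sign.

We now upgrade this estimate to the operator norm. The singular vector equations read $-\sigma_1\Theta_j=\widetilde\Phi_j(\Theta_i)^\circ$. By (12) with $v=(1,1)$, in both modes
$$\Theta_j=J_j\big(a_j\Gamma_j+b_jI+O_j[c]K_jO_j[c]^\top\big)J_j+e_jI, \tag{13}$$
where $K_j=\Delta_j(-\sigma_1^{-1}O_i^\top J_i\Theta_iJ_iO_i)+E_j$ and $\|E_j\|_F=O(1/n)$. Since $\|\Theta_i\|_F=\sqrt n$ and $\Theta_j$ is traceless, the scalars are $O(1)$ and $\|K_j\|_F=O(\varepsilon\sqrt n)$. Comparing traceless parts gives $a_j=\theta_j+O(\delta)$.

Substituting (13) into the definition of $K_j$ yields $K_j=\Delta_j(h(K_i^*,K_i))+E_j$, where
$$h(K_i^*,K)=-\sigma_1^{-1}O_i^\top\Big(J_i^2\big(a_i\Gamma_i+b_iI+O_i[c]KO_i[c]^\top\big)J_i^2+e_iJ_i^2\Big)O_i. \tag{14}$$
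Freeze the scalars, the $K_i^*$ and the $E_j$. By Lemma 1, this system is an affine contraction for $(K_1,K_2)$ in Frobenius norm. Its iterates from zero are reachable and converge to $(K_1,K_2)$. The difference from a late iterate can be absorbed in $E$, so $K_1$ and $K_2$ are reachable.

In particular, $\|K_j\|\le\delta$. Since $\Gamma_j$ is singular, (13) gives $\lambda_{\min}(\Theta_j)=b_j+e_j+O(\delta)$.

### 4.5 Annealing

Let $O_i\{x,y\}$ denote $O_i$ with the block that generates $\Gamma_i$ multiplied by $\sqrt x$ and the other block by $\sqrt y$. Thus $O_i\{x,y\}O_i\{x,y\}^\top=x\Gamma_i+y(I-\Gamma_i)$. We omit the mode index where possible.

We prove that, at each value of $t$ and in both modes,
$$J^{-1}(tI+H)J^{-1}=a\Gamma+bI+e\,OK^*O^\top+O\{x,y\}KO\{x,y\}^\top, \tag{15}$$
where $K$ is reachable and
$$a,\ x,\ y/t\in[1/C_2,C_2],\qquad b/t\in[1/2,2],\qquad|e|\le C_2t .$$
At $t=1$, this follows from (13), with $e=1+e_j-\lambda_{\min}(\Theta_j)$ and $b=b_j+e=1+O(\delta)$. We fix $C_2\ge4C_1$ large enough for this initial case, and set $q=\lceil16C_2^3/\gamma\rceil$.

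Assume (15) in mode $i$. Put $\Sigma=a\Gamma+bI$ and $Q=b\Sigma^{-1}\preceq I$. The right side of (15) equals $\Sigma^{1/2}(I+\nu)\Sigma^{1/2}$, where $\nu$ is linear in $(K^*,K)$. The matrices $\sqrt t\,\Sigma^{-1/2}$ and $\Sigma^{-1/2}O\{x,y\}$ are $O(1)$, so $\nu=O(\delta)$. Direct multiplication gives
$$b^qJX_iJ=Q^{1/2}\Upsilon Q^{1/2},\qquad\Upsilon=(I+\nu)^{-1}\Big(Q^{1/2}J^{-2}Q^{1/2}(I+\nu)^{-1}\Big)^{q-1}=Q^{q-1}+O(\delta). \tag{16}$$
Since $\ker\Gamma$ has dimension at least $\gamma n$,
$$z:=b^q\tau(X_i)=\tau(Q^q)+O(\delta)\in[\gamma/2,2].$$

Let $X'=JX_iJ/\tau(X_i)=z^{-1}Q^{1/2}\Upsilon Q^{1/2}$. For $u\ge0$ and $k\ge1$, we have $u(1+au/b)^{-k}\le b/(ak)$. Using $k=q$ for the main term in (16) and $k=1$ for its error, we get
$$0\le\beta:=\tau(\Gamma X')\le\frac{b}{az}\Big(\frac1q+O(\delta)\Big)\le\frac{8C_2t}{\gamma q}\le\frac t{2C_2^2}.$$
This estimate does not involve the smallest nonzero eigenvalue of $\Gamma$. This is why the number of bands does not depend on the conditioning of the spatial factors. Also,
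$$\alpha:=\tau((I-\Gamma)X')=1-\beta+O(\delta)\in[1/2,2].$$

Apply (12) with $O_i[v]=O_i\{1/t,1\}$. The component that generates $\Gamma_i$ in mode $i$ generates $I-\Gamma_j$ in mode $j$. Let $c''$ be its entry in $c$, and let $c'$ be the other entry. The updated matrix satisfies
$$J_j^{-1}\big(\tfrac t2I+H_j^+\big)J_j^{-1}=\tfrac t2J_j^{-2}+c'\alpha\,\Gamma_j+c''\beta(I-\Gamma_j)+O_j\{c',c''t\}K^+O_j\{c',c''t\}^\top .$$
Here $K^+=\Delta_j(h(K^*,K))+E$ is reachable, with
$$h(K^*,K)=z^{-1}O\{1/t,1\}^\top Q^{1/2}\Upsilon Q^{1/2}O\{1/t,1\}. \tag{17}$$
This is (15) at $t/2$, with
$$a^+=c'\alpha-c''\beta\in[1/C_2,C_2],\quad b^+=\tfrac t2+c''\beta\in[\tfrac t2,t],\quad e^+=\tfrac t2,\quad x^+=c',\quad y^+=c''t.$$
All the required bounds hold, which completes the induction.

### 4.6 End of the proof of Theorem 2

*The family of rules is small.* In (11), (14) and (17), let the scalars and weights vary over the deterministic ranges found above, with $e^{-C_*\Lambda}\le t\le1$. Include both modes and both signs. The dependence on $K^*$ is through $J^{-2}=I+OK^*O^\top$ and through $\nu$.

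For (11), put $X=R^{-p}$. Section 4.3 shows that $\|X^{1/2}F_i[1/w^+]\|=O(1)$ whenever $\|K\|\le1/2$. In an eigenbasis of $R$, the entries of $X^{-1/2}(\mathrm dX)X^{-1/2}$ are those of $R^{-1/2}(\mathrm dR)R^{-1/2}$ multiplied by $-\sinh(pu)/\sinh(u)$, where $e^{2u}$ is a ratio of eigenvalues. These multipliers have modulus at most one. So (11) is bounded and $O(1)$-Lipschitz in Frobenius norm.

The maps (14) and (17) use a bounded number of sums, products and inverses. Their coefficients are $O(1)$ in operator norm; in particular, $\|Q^{1/2}O\{1/t,1\}\|^2\le2C_2+1$. On a small enough ball of constant radius, the inverted matrices are within $1/2$ of $I$. Hence all three types are rules, for some $A$ depending only on $\gamma$.

Each type has a bounded number of parameters. Use logarithmic coordinates for the weights and for the positive parameters of (17). Use linear coordinates for $e/t$ and for the bounded scalars of (14). The parameters then range over convex sets of diameter $O(\Lambda)$.

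For (11), the differential bound above shows that each parameter derivative has Frobenius norm $O(\sqrt n)$. The same holds for (14) and (17). Indeed, the diagonal entries of $D_i$ have the form $w_Z\lambda/(w_Z\lambda+w_\Psi\lambda')$ with fixed $\lambda,\lambda'\ge0$. Every coefficient block is therefore a fixed contraction multiplied by a bounded diagonal matrix with bounded parameter derivatives. A net of size $(n\Lambda)^{O(1)}\le e^{\sqrt n}$ provides $\mathcal H_0$.

*Part (a).* By (15), $tI+H$ lies between constant multiples of $J(\Gamma+tI)J$. By admissibility and the bound on $w_i$, the nonzero eigenvalues of $\Gamma$ are at least $g=e^{-(2C_0+2)\Lambda}$. So $H$ has $\dim\ker\Gamma$ eigenvalues of size $O(t)$. For large $C_*$, all its other eigenvalues exceed the final threshold $\sqrt t$.

A unit vector $u$ in the span of the small eigenvectors satisfies $u^\top J\Gamma Ju=O(t)$. The selected eigenspace is thus within $O(\sqrt{t/g})$ of $\operatorname{range}(J\Gamma)$. In the original coordinates, this range is $R_i^{-1/2}U_i$ when $\Gamma_i=D_i$, and $R_i^{-1/2}V_i$ otherwise. Since $\|\log R_i\|\le(C_0+2)\Lambda$, a large enough $C_*$ makes the four spatial projector errors at most $e^{-10\Lambda}$.

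The noiseless mode-3 unfolding of $\mathcal Y_m\times_1\Pi^\perp_{V_1}$ is
$$S_Z\,G_{Z(3)}\,(B_{Z,2}\otimes\Pi_{V_1}^\perp B_{Z,1})^\top ,$$
where $G_{Z(3)}$ is the unfolded core. The nonzero singular values of $\Pi^\perp_{V_1}B_{Z,1}$ are those of $\Pi^\perp_{V_1}F_1$, so they are at least $e^{-\Lambda/2}$. The Gaussian matrix involved has at most $n$ rows and at least $\gamma^2n^2$ columns. Its least singular value exceeds one with probability at least $1-e^{-2n}$.

The unfolding then has $r_3$ nonzero singular values, all at least $e^{-3\Lambda/2}$. On $\Omega$ we have $\|\mathcal Y_m\|_F\le e^{2\Lambda}$, so the computed unfolding has error at most $2e^{-8\Lambda}$. Singular vector perturbation gives the claim for $U_3$, and $V_3$ is treated in the same way. The total failure probability is at most $11e^{-2n}\le e^{-n}$.

*Part (b).* We may take $L_0>4/\gamma$, so that Theorem 1 applies. Recoverability then gives (C1), and hence $\sigma>0$. If $r=s$, then $\sigma'=0$ would imply $\mathscr P(\mathcal X-\mathcal X_\Psi)\in\mathscr P\mathbb W$, which (C2) excludes almost surely.

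Put $\eta=e^{-\Lambda}$. The projectors onto $\mathbb U$ and $\mathbb V$ have errors at most $3\eta$. For either labeling, the linear map in (4) therefore has least singular value at least $\sigma/2$. For the correct labeling, $\sqrt{f(\mathcal X)}\le3\eta\zeta$, so
$$\|\widehat{\mathcal X}-\mathcal X\|_F\le6\eta\zeta/\sigma.$$

If $r\ne s$, the wrong labeling is rejected by its dimensions. If $r=s$, its residual at $\mathcal X$ is at most $\zeta$, so its minimizer is within $2\zeta/\sigma$ of $\mathcal X$. Its minimal residual is then at least $\sigma'-15\eta\zeta/\sigma>3\eta\zeta$, and it is again rejected.

Finally, $B(P_3B)^\dagger=B_{Z,3}S_Z^\dagger$ and $\mathcal Z_h=\mathcal X\times_3B_{Z,3}S_Z^\dagger$. This gives the stated bound. ∎

## 5 Conclusions

Fusion under inter-image variability can succeed with no spatial rank deficiency and no unique BTD. For Gaussian cores and the rank assumptions of Theorem 1, the MI determines the subspaces of both components. The HI only has to resolve their intersection, identify which component is the scene, and supply the spectral basis. Under (5), annealed scaling attains this limit in polynomial time, even for badly conditioned spatial factors.

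The band requirement in Theorem 1 is explicit and moderate. The constant $L_0$ in Theorem 2 has not been optimized, and the value given by the proof is far above the number of bands of current multispectral sensors. No experiments are reported. It remains open whether the algorithmic result holds with the band count of Theorem 1, without the stable-rank assumption, or for non-Gaussian cores.
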